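# THE EXACT COST OF FINDING OPTIMAL GENE NETWORKS BY PURE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Optimal Bayesian networks on $n$ genes can be found by the dynamic program of Ott, Imoto and Miyano. We determine exactly how far it can be improved among programs that apply a fixed sequence of two-operand minima, additions and multiplications by positive constants, and that are correct for all nonnegative scores. With unrestricted parent sets, the least number of minima is $(n^2+n-4)2^{n-2}+1-\binom n2$, and the least number of additions is $n2^{n-1}-n$. One program attains both numbers. It differs from the original recurrences by omitting $\binom n2$ minima, so no further operation can be saved. The number of additions is also exact under every limit $m\ge1$ on the number of parents.

## 1 Introduction

A common way to estimate a gene network from expression data is to score each gene against each possible set of parents, and then to search for the acyclic network with the least total score. Ott, Imoto and Miyano [11] solved this search problem by dynamic programming over subsets of genes, for an arbitrary score function. Closely related recurrences appear in [10,14].

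Their algorithm takes $O(n2^n)$ steps, but a step takes a minimum of up to $n$ values. In two-operand operations, the cost is of order $n^22^n$. Parviainen and Koivisto [12] call this nearly optimal, since there are $n2^{n-1}$ scores to read. Harviainen, Rychkova and Koivisto [3] note that the bound has stood for two decades. We ask how much of the work is necessary.

The standard model for this question is the tropical circuit, a fixed sequence of minima and additions [7,8]. Hertrich and Stargalla [5] recently strengthened the model by allowing multiplication by positive constants. Lower bounds for monotone computations go back to Schnorr [13] and to Jerrum and Snir [7], who found the exact number of multiplications for the permanent.

For networks, two kinds of results are relevant. First, computing the *whole table* of best parent sets is a subset transform, for which the usual recurrence is optimal in monotone models [1,9]. However, a program that outputs only the optimal score need not compute this table. Second, networks with one parent per gene are directed spanning trees. Up to polynomial factors, the published lower bounds for these that we know are $(4/3)^n$ additions for tropical circuits [7] and $(9/7)^n$ in the stronger model [5]. We know of no published lower bound for the unrestricted problem that exceeds the order of the number of scores.

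We give the exact answer in the stronger model. Put

$$K(n)=(n^2+n-4)\,2^{n-2}+1-\binom n2,\qquad L(n)=n2^{n-1}-n. \tag{1}$$

With unrestricted parent sets, $K(n)$ minima are necessary, even if additions and multiplications by constants are free. Under any limit $m\ge1$ on the number of parents, $L(n)$ additions are necessary. Both bounds are attained for every $n\ge2$. The bound on minima is the main result. Its proof lists networks in such a way that each forces the program to contain one more minimum.

Section 2 contains the model, the optimal program and the proofs. Section 3 gives consequences and describes the limits of the model.

## 2 The Method

### 2.1 Preliminaries

Let $G=\{1,\dots,n\}$, $n\ge2$, be the set of genes. A score $s$ assigns a real number $s(g,B)$ to each $g\in G$ and $B\subseteq G-\{g\}$. A *network* is a directed acyclic graph $N$ on $G$. With $P^N(g)$ the parents of $g$, its score is $\sum_g s(g,P^N(g))$.

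For $1\le m\le n-1$, let $OPT_m(s)$ be the least score of a network in which every gene has at most $m$ parents. Only the numbers $s(g,B)$ with $|B|\le m$ are then given. The case $m=n-1$ is the *unrestricted* problem.

**Definition 1: Program**

A *program* is a finite sequence of nodes, one of which is the output. There is one node for each input $s(g,B)$. Every other node is a real constant or one of the following operations on earlier nodes $u,w$:

- a *minimum* $\min(u,w)$;
- an *addition* $u+w$;
- a *scaling* $c\cdot u$, with a fixed real $c>0$.

We write $p(s)$ for the value of node $p$. A program is *pure* if it has no scalings. It *computes* $OPT_m$ if its output equals $OPT_m(s)$ for all $s\ge0$. •

Pure programs are tropical circuits. Programs with scalings are the circuits of [5], with min in place of max and with constants allowed.

### 2.2 The Algorithm

The following algorithm is that of [11], apart from the second case of Step 2.

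| | |
|---|---|
| Step 1: | For all $g$, set $F(g,\emptyset)=Q(\{g\})=s(g,\emptyset)$. |
| Step 2: | For all $a\ne g$, set $F(g,\{a\})=\min\{s(g,\{a\}),s(g,\emptyset)\}$ if $a<g$, and $F(g,\{a\})=s(g,\{a\})$ if $a>g$. |
| Step 3: | For all $g$ and all $A\subseteq G-\{g\}$ with at least two elements, set $F(g,A)=\min\{s(g,A),\min_{a\in A}F(g,A-\{a\})\}$. |
| Step 4: | For all $A\subseteq G$ with at least two elements, set $Q(A)=\min_{g\in A}\big(F(g,A-\{g\})+Q(A-\{g\})\big)$. |
| Step 5: | Output $Q(G)$. |

**Lemma 1**

This pure program computes $OPT_{n-1}$ with $K(n)$ minima and $L(n)$ additions. If the terms $s(g,A)$ with $|A|>m$ are dropped, it computes $OPT_m$ with $L(n)$ additions.

**Proof.** By induction, $F(g,A)$ is the minimum of $s(g,B)$ over the allowed $B\subseteq A$, with one exception: $B=\emptyset$ is omitted when $A\neq\emptyset$ and all elements of $A$ exceed $g$. The output is the minimum, over all orderings of $G$, of the sum of the values $F(g,A)$, where $A$ is the set of predecessors of $g$. It is therefore the score of some allowed network.

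Every network has a topological order that starts with its parentless genes in increasing order. In this order the exception does not affect any parentless gene. So the output is at most the score of every allowed network.

Steps 2 and 3 use $n(n-1)2^{n-2}-\binom n2$ minima. Step 4 uses $\sum_{A\ne\emptyset}(|A|-1)=n2^{n-1}-2^n+1$ minima and $\sum_{|A|\ge2}|A|=L(n)$ additions. △

### 2.3 Traces

We now consider an arbitrary program computing $OPT_m$. The first lemma is a version of the lower envelope reduction of Jerrum and Snir [7].

**Lemma 2**

Without increasing the number of minima or additions, we may assume that the program has no constants and outputs $OPT_m(s)$ for all real $s$.

**Proof.** Replace every constant by $0$. This changes each value $p(s)$ to $\lim_{\tau\to\infty}p(\tau s)/\tau$, so the output is still correct for $s\ge0$.

Let $\mathbf 1$ be the all-ones score. Replace each minimum whose operands differ at $\mathbf 1$ by the operand that is smaller there. By induction, the new value of $p$ at any real $s$ equals $p(s+\tau\mathbf 1)-\tau p(\mathbf 1)$ for all large $\tau$. The new output is thus $OPT_m(s+\tau\mathbf 1)-\tau n=OPT_m(s)$.

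Nodes with $p(\mathbf 1)=0$ are now identically zero. They feed only additions and other such nodes, so they can be removed. △

We assume this form from now on. Traces, defined next, are the parse trees of [7], as extended to scalings in [5].

**Definition 2: Trace**

For an allowed network $N$, let $s^N$ be $0$ on the $n$ inputs $s(g,P^N(g))$ and $1$ on all others. At each minimum, fix one operand that attains it on $s^N$. This selection is the *trace* $T$ of $N$.

From a minimum, $T$ *proceeds* to the selected operand. From any other operation, it proceeds to all operands. The nodes reached in this way from the output, including the output, are *visited* by $T$. We also say that they are visited by $N$. •

If every minimum is replaced by its selected operand, each node $p$ becomes a linear form $p_T$ with nonnegative coefficients. Clearly $p(s)\le p_T(s)$ for all $s$.

**Definition 3: $\lambda_p$**

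Let $e_g$ be the score that is $1$ on all inputs $s(g,\cdot)$ and $0$ elsewhere. We put $\lambda_p(g)=p(e_g)$. •

A *source* of a set $S\subseteq G$ in $N$ is a gene of $S$ with no parent in $S$. Every nonempty set has a source. This is the cluster inequality of Jaakkola et al. [6], and it gives our main tool.

**Lemma 3**

(a) The trace $T$ of $N$ visits exactly the inputs $s(g,P^N(g))$, $g\in G$. For every visited node $p$,
$$p_T(s)=\sum_{g}\lambda_p(g)\,s(g,P^N(g)).$$
At the output, $\lambda_p(g)=1$ for all $g$.

(b) Let $N$ and $N'$ both visit $p$. If a set $S$ has the unique source $x$ in $N$ and the unique source $y$ in $N'$, then $\lambda_p(x)=\lambda_p(y)$.

**Proof.** In a neighbourhood of $s^N$, the network $N$ is optimal. There the linear form at the output is at least the score of $N$, with equality at $s^N$. Hence the two linear forms are identical. All coefficients are nonnegative, so $T$ visits exactly the inputs of $N$, and for visited $p$ the form $p_T$ involves only these inputs.

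Next we show:

$$\text{if } N \text{ is optimal for } s, \text{ then } p(s)=p_T(s) \text{ at every visited node } p. \tag{2}$$

This holds at the output. It passes to the operands of a scaling or an addition, because each operand satisfies $u(s)\le u_T(s)$. At a minimum $p$ with selected operand $u$, it passes to $u$ because $p_T(s)=p(s)\le u(s)\le u_T(s)=p_T(s)$.

Every network is optimal for $e_g$. By (2), the coefficient of $s(g,P^N(g))$ in $p_T$ is therefore $\lambda_p(g)$. This proves (a).

For (b), let $c(g,B)=1$ if $g\in S$ and $B\cap S=\emptyset$, and $c(g,B)=0$ otherwise. The score of a network under $c$ is the number of sources of $S$. So both $N$ and $N'$ are optimal. By (2) and (a), $\lambda_p(x)=p(c)=\lambda_p(y)$. △

In particular, if $N$ contains $x\to y$, $N'$ contains $y\to x$, and both visit $p$, then $\lambda_p(x)=\lambda_p(y)$.

### 2.4 The Number of Minima

In this subsection the problem is unrestricted. Each minimum has two *branches*, one for each operand. A trace *uses* a branch if it visits the minimum and selects that operand. In a list of networks, we call a member other than the first *new* if its trace uses a branch that no earlier trace uses.

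**Lemma 4**

(a) The program has at least as many minima as the list has new members.

(b) Let $N$ be neither first nor new. For each operation visited by $N$, some earlier trace visits it and proceeds to the same operands.

**Proof.** Follow the trace of a member other than the first along any path from the output. As long as the path takes only branches used earlier, each of its nodes is visited by some earlier trace. Indeed, this is true of the output, it passes through additions and scalings, and it passes through a minimum by means of the earlier trace that uses the branch. This proves (b).

For a new member, take a path to a previously unused branch, and consider the first such branch on it. Its minimum was visited earlier, necessarily with the other branch. So this member is the first at which both branches of that minimum have been used. Different new members give different minima, which proves (a). △

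The *complete network* of an ordering of $G$ has an edge from each gene to every later gene.

**Definition 4: Test networks**

Let $a\neq g$ and $B\subseteq G-\{a,g\}$. If $B=\emptyset$, we require $a<g$. Order the genes as follows: first $a$, then $B$ in increasing order, then $g$, then the rest in increasing order. The *test network* $N(a,B,g)$ is the complete network of this ordering with the edge $a\to g$ removed. •

In $N(a,B,g)$, the gene $a$ has no parents, $g$ has the parent set $B$, and $\{a,g\}$ is the only non-adjacent pair.

We use the following list.

1. The complete network of the ordering $1,\dots,n$.
2. For each pair $(g,A)$ with $A\ne\emptyset$, $g\notin A$ and $g<\max A$, the complete network of this ordering: $A$ increasing, then $g$, then the rest increasing. These networks are listed by decreasing $|A|$.
3. All remaining complete networks.
4. All test networks $N(a,B,g)$, listed by increasing $|B|$.

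**Lemma 5**

Every network in group 2 and every network in group 4 is new.

**Proof.** *Group 2.* The network of $(g,A)$ visits the input $s(g,A)$. In an earlier network, consider the gene with exactly $|A|$ parents. Either it exceeds all its parents, or it belongs to another pair $(g',A')\ne(g,A)$ with $|A'|=|A|$ and has the parent set $A'$. So no earlier network visits $s(g,A)$. By Lemma 4(b), the network is new.

*Group 4.* Let $N=N(a,B,g)$, and suppose that $N$ is not new. We derive a contradiction in four steps.

*Step 1: a chain from $s(g,B)$ to $s(a,\emptyset)$.* For nodes visited by $N$, put $\mu(p)=\lambda_p(g)-\lambda_p(a)$. By Lemma 3(a), $\mu$ adds at an addition, is multiplied by a positive number at a scaling, and is copied from the selected operand at a minimum. Among the visited inputs, $\mu$ is $1$ at $s(g,B)$, $-1$ at $s(a,\emptyset)$, and $0$ elsewhere.

Let $q$ be the earliest visited node of the program with $\lambda_q(g)>0$ and $\mu(q)\le0$. Such a node exists, since the output is one. It is not an input, and by its choice it is neither a minimum nor a scaling. So $q=u+w$, where we may assume $\lambda_u(g)>0$. Then $\mu(u)>0$ by the choice of $q$, and hence $\mu(w)<0$.

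From $u$, follow the trace through nodes with $\mu>0$. This ends at $s(g,B)$. From $w$, follow it through nodes with $\mu<0$. This ends at $s(a,\emptyset)$. Joining the two paths gives a chain
$$p_0=s(g,B),\ \dots,\ u,\ w,\ \dots,\ p_k=s(a,\emptyset)$$
with $\mu\ne0$ throughout. By Lemma 4(b), any two consecutive nodes of the chain are visited by a common earlier network. For the pair $u,w$, apply the lemma to $q$.

*Step 2: an earlier network with the same missing edge.* Call a node *marked* if it is visited by an earlier network that contains $g\to a$. The node $p_0$ is marked by any complete network in which $g$ has the parent set $B$. The node $p_k$ is not marked, since $a$ has no parents in a network that visits it.

Choose $i$ such that $p=p_i$ is marked and $p_{i+1}$ is not. Let $N''$ be a network that marks $p$. Let $N'$ be an earlier network that visits both $p$ and $p_{i+1}$. Write $\lambda=\lambda_p$, and recall that $\lambda(a)\ne\lambda(g)$.

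The network $N'$ does not contain $g\to a$, because $p_{i+1}$ is unmarked. It does not contain $a\to g$ either, by Lemma 3(b) applied to $N'$ and $N''$. So $N'$ is a test network whose non-adjacent pair is $\{a,g\}$.

*Step 3: $\lambda(x)\ne\lambda(g)$ for all $x\in B$.* Suppose that $\lambda(x)=\lambda(g)$, so that $\lambda(x)\ne\lambda(a)$. The network $N$ contains $a\to x\to g$. By Lemma 3(b), $N''$ does not contain $x\to a$. Let $S=\{a,x,g\}$, and recall that $N''$ contains $g\to a$.

- If $N''$ contains $a\to x$, then $g$ is the unique source of $S$ in $N''$.
- Otherwise $\{a,x\}$ is the only non-adjacent pair of $N''$. Then $x$ and $g$ are adjacent, and one of them is the unique source of $S$.

In both cases the unique source has the $\lambda$-value $\lambda(g)$. In $N$, the unique source of $S$ is $a$. Lemma 3(b) gives $\lambda(a)=\lambda(g)$, which is false.

*Step 4: the contradiction.* Each $x\in B$ is a parent of $g$ in $N$ and is adjacent to $g$ in $N'$. By Step 3 and Lemma 3(b), it is a parent of $g$ in $N'$ as well.

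Now $N'$ is $N(a,B',g)$ or $N(g,B',a)$, and $|B'|\le|B|$ because $N'$ is earlier. If $B=\emptyset$, then $B'=\emptyset$, and the convention $a<g$ gives $N'=N$. If $B\ne\emptyset$, then $g$ has a parent in $N'$. So $N'=N(a,B',g)$ with $B\subseteq B'$, and again $N'=N$. This is impossible, since $N'$ precedes $N$ in the list. △

**Theorem 1**

For $n\ge2$, every program computing the unrestricted optimum $OPT_{n-1}$ contains at least $K(n)$ minima, whatever its numbers of additions and scalings. This bound is attained by a pure program.

**Proof.** There are $n2^{n-1}$ pairs $(g,A)$ with $g\notin A$. In exactly $2^n-1$ of them, $g$ is the largest element of $A\cup\{g\}$. So group 2 has $n2^{n-1}-2^n+1$ members. Group 4 has $n(n-1)2^{n-2}-\binom n2$ members. These numbers add up to $K(n)$. Lemmas 4(a) and 5 give the lower bound, and Lemma 1 gives the upper bound. △

### 2.5 The Number of Additions

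Now let $m\ge1$ be arbitrary. We follow the weighting method that Jerrum and Snir [7] used for the permanent, where the number $L(n)$ also occurs. Lemma 6(b) is in substance the inequality behind their bound. Two further ingredients are needed here. Lemma 3(b) limits the number of networks that visit an addition. Lemma 7 handles the fact that, with scalings, the two operands of an addition may involve the same genes.

Put
$$b_j=n\binom{n-1}{j},\qquad h(r)=\sum_{j<r}b_j\quad(0\le r\le n),\qquad M(r,t,z)=\frac{n!}{r!\,t!\,z!}.$$
Then $h(0)=0$, $h(1)=n$, $h(n)=n2^{n-1}$ and $h(r)+h(n-r)=h(n)$.

**Lemma 6**

(a) If $r,t\ge0$ and $r+t\le n$, then $h(r)+h(t)\le h(r+t)$.

(b) If $r,t\ge1$, $z\ge0$ and $r+t+z=n$, then $M(r,t,z)\ge h(r+t)-h(r)-h(t)+n$.

**Proof.** The sequence $b_j$ is symmetric and unimodal. So any $t$ consecutive terms sum to at least the first $t$ terms, which is (a).

Claim (b) is equivalent to $M(r,t,z)+h(r)+h(t)+h(z)\ge h(n)+n$. For $z=0$, this says $\binom nr\ge n$. Otherwise we may assume $1\le t\le r\le z$, by symmetry. Since $h(t)\ge n$, it suffices that
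$$\rho=\frac{h(r+t)-h(r)}{M(r,t,z)}=\sum_{i=0}^{t-1}\frac{t!\,r!\,z!}{(r+i)!\,(z+t-1-i)!}\le1 .$$

- For $t=1$, we have $\rho=1$.
- For $t=2$, we have $\rho=\frac2{r+1}+\frac2{z+1}$. This is at most $1$ unless $r=2$ and $z\in\{2,3,4\}$. In these three cases, (b) reads $90\ge90$, $210\ge203$ and $420\ge392$.
- For $t=3$, we have $\rho\le6\left(\frac1{20}+\frac1{16}+\frac1{20}\right)<1$.
- For $t\ge4$, we have $\rho\le t\cdot t!/(t+1)^{t-1}$. This equals $96/125$ for $t=4$. For $t\ge5$, the numerator is the product of the $t-1$ factors $6,4,5,\dots,t,t$, each at most $t+1$. △

**Definition 5: Weight**

Let $X_p=\{g:\lambda_p(g)>0\}$. For each addition $q$, name its operands $u,w$ once and for all so that $|X_u|\ge|X_w|$. The *parts* of $q$ are
$$X_u,\qquad X_w-X_u,\qquad G-(X_u\cup X_w).$$
If their sizes are $r,t,z$, the *weight* of $q$ is $\omega(q)=M(r,t,z)$. •

**Lemma 7**

The additions visited by any trace have total weight at least $L(n)$.

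**Proof.** Fix a trace. By Lemma 3(a), for a visited node $p$, the set $X_p$ is nonempty and consists of the genes whose inputs the trace reaches from $p$.

For $Y\subseteq G$, let $W(p,Y)$ be the total weight of the distinct additions $q$ with $X_q\not\subseteq Y$ that the trace reaches from $p$, including $p$ itself. Put $h^*(k)=h(\max(k,1))$. We prove, by induction on $p$, that for all $Y$
$$W(p,Y)\ \ge\ h(|X_p|)-h^*(|X_p\cap Y|). \tag{3}$$

The right side is $0$ if $p$ is an input or $X_p\subseteq Y$. If the trace proceeds from $p$ to an operand with the same set $X_p$, then (3) is inherited from that operand. It remains to treat an addition $p=u+w$ with $X_p\not\subseteq Y$ and $X_w\not\subseteq X_u$. Put
$$r=|X_u|,\quad t=|X_w-X_u|,\quad i=|X_w\cap X_u|,\quad k=|X_u\cap Y|,\quad l=|(X_w-X_u)\cap Y|.$$

Every addition $q$ reached from $u$ has $X_q\subseteq X_u$, so it is not counted in $W(w,Y\cup X_u)$. By induction and Lemma 6(b),
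$$\begin{aligned}W(p,Y)&\ge\omega(p)+W(u,Y)+W(w,Y\cup X_u)\\ &\ge h(r+t)-h(t)+n-h^*(k)+h(t+i)-h^*(l+i).\end{aligned}$$

We have $t+i\le r\le n-t$. So for $l\le j<t$ we get $j\le j+i\le n-1-j$, and hence $b_{j+i}\ge b_j$. Summing over these $j$ gives $h(t+i)-h(l+i)\ge h(t)-h(l)$. With Lemma 6(a), and with brackets denoting indicators, we obtain
$$W(p,Y)\ge h(r+t)-h(k+l)+n\big(1-[k=0]-[l+i=0]\big).$$

If at most one indicator is $1$, then (3) follows. If both are $1$, then $k+l=0$, and the right side equals $h(r+t)-h^*(0)$. This proves (3). At the output, with $Y=\emptyset$, it gives $h(n)-n=L(n)$. △

**Theorem 2**

For $n\ge2$ and $1\le m\le n-1$, every program computing $OPT_m$ contains at least $L(n)$ additions, whatever its numbers of minima and scalings. This bound is attained by a pure program.

**Proof.** For each ordering $\pi$ of $G$, let $H_\pi$ be the path $\pi(1)\to\dots\to\pi(n)$. It is an allowed network.

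Suppose that $H_\pi$ and $H_{\pi'}$ visit an addition $q=u+w$, and that $\pi$ and $\pi'$ agree in their first $j<n$ positions. The set of remaining genes has the unique source $\pi(j+1)$ in $H_\pi$, and the unique source $\pi'(j+1)$ in $H_{\pi'}$. By Lemma 3(b), applied at $u$ and at $w$, these two genes lie in the same part of $q$.

Consequently, an ordering whose path visits $q$ is determined by the orderings it induces on the three parts. So at most $n!/\omega(q)$ of the paths visit $q$. Summing Lemma 7 over all $\pi$ gives
$$n!\,L(n)\le\sum_q\frac{n!}{\omega(q)}\,\omega(q),$$
where $q$ ranges over the additions. Hence there are at least $L(n)$ additions. Lemma 1 gives the upper bound. △

**Corollary 1**

For the unrestricted problem, the least total number of minima and additions in a program is
$$K(n)+L(n)=(n-1)(n+4)\,2^{n-2}-\tfrac12(n-1)(n+2).$$

## 3 Results

### 3.1 Application to Gene Networks and Related Problems

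Evaluate the recurrences of [11] on the entries they need, and count a minimum of $k$ values as $k-1$ operations. They then use $K(n)+\binom n2$ minima and $L(n)$ additions. The table shows what this means at network sizes discussed in that paper.

| genes | necessary minima | necessary additions | operations that can be saved |
|---|---|---|---|
| 9 | 10,973 | 2,295 | 36 |
| 20 | 109,051,715 | 10,485,740 | 190 |
| 30 | 248,571,231,822 | 16,106,127,330 | 435 |

The theorems also give exact sizes in two settings studied in [4,5]. Those papers use maximization, which corresponds to ours by negating the inputs and the output.

For $m=1$, join every parentless gene to an extra root. The networks then become the directed spanning trees on $n+1$ vertices with a fixed root, and Theorem 2 reads as follows.

**Corollary 2**

The optimal directed spanning tree with a fixed root in the complete digraph on $n+1$ vertices needs exactly $n(2^{n-1}-1)$ additions in a tropical circuit, with or without scalings.

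Hertrich and Stargalla [5] ask whether the gap between their bound and that of [7] can be closed. For directed spanning trees, Corollary 2 closes it and replaces both bounds by the true value.

In a *rank-2 maxout network*, each neuron takes the maximum of two affine functions of the inputs and of earlier neurons. The network is *input-convex* if all coefficients on neurons are nonnegative. It is *monotone* if the coefficients on inputs are nonnegative too.

**Corollary 3**

The smallest input-convex rank-2 maxout network that computes the maximum score of an unrestricted network on $n$ genes, for all real scores, has exactly $K(n)$ neurons.

**Proof.** An input-convex maxout network that computes a monotone function can be replaced by a monotone one of the same rank and size [4, Proposition 3.2; see 5, Lemma 3.2]. After negation, this is a program with one minimum per neuron, so Theorem 1 applies. Conversely, the additions in the program of Lemma 1 can be absorbed into the affine functions. △

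### 3.2 Computational Possibilities and Limitations

The lower bounds allow any arrangement of the computation. A program may run forwards or backwards, split the genes into groups, skip subsets chosen in advance, or avoid the table $F$ altogether. It may also be designed separately for each $n$. None of this saves an operation beyond the $\binom n2$ of Step 2.

The bounds do not apply to algorithms that subtract, take maxima as well as minima, or choose their next operation according to the values seen. Branch-and-bound and cutting-plane methods are therefore not covered. This restriction matters: for $m=1$, Edmonds' algorithm [2] runs in polynomial time.

We also require correctness for all nonnegative scores, in keeping with the score-independent method of [11]. A program that exploits identities of one particular scoring scheme may be smaller.

## 4 Conclusion

Among fixed sequences of minima, additions and positive scalings that work for arbitrary scores, we have determined the exact cost of finding the optimal score of an unrestricted Bayesian network. The recurrences of Ott, Imoto and Miyano use the optimal number of additions and exceed the optimal number of minima by exactly $\binom n2$. In particular, their $O(n2^n)$ steps cannot be replaced by $O(n2^n)$ two-operand operations of this kind. Their number of additions remains optimal under every limit $m\ge1$ on the number of parents.

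Two questions remain. The first is the exact number of minima when the number of parents is limited, where our test networks are not available. The second is whether Theorem 1 survives when maxima are allowed in addition to minima.
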